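\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A half-space principle for Gaussian approximations\\ of log-concave posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A variational approximation with bounded Kullback--Leibler divergence gives small probability to every event that is unlikely under the posterior. We ask how likely an event can be under the posterior when the approximation declares it unlikely, and which events are the worst. For a log-concave posterior and a Gaussian approximation, we show that half-spaces are the worst, up to universal constants in the exponent, in every finite or infinite dimension. Consequently, the high moments of the log-likelihood ratio are determined, up to universal factors, by one-dimensional marginals. Under bounded divergence, an event of variational probability $e^{-L}$ has posterior probability $O(e^{-c\sqrt L})$, and this rate is optimal. We apply these results to determine, up to a universal power, the sample size needed to correct the approximation by importance sampling.
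\end{abstract}

\section{Introduction}

In variational inference, probabilities are computed under a tractable measure $\nu$ and reported in place of those under the posterior $\mu$. Using an inequality of \citet{RS}, \citet{NWGA} showed that a bound on the Kullback--Leibler (KL) divergence $\KL(\nu\Vert\mu)$ transfers tightness and consistency from $\mu$ to $\nu$, on any metric space. The user of the approximation sees only $\nu$, and so needs to reason in the opposite direction. This raises the following question: if $\nu(A)$ is very small, how large can $\mu(A)$ be, and which events $A$ must be examined to find out?

Nothing can be said in general, since $\nu$ may ignore a mode of $\mu$. We consider the common situation in which $\mu$ is log-concave and $\nu$ is Gaussian. Earlier work bearing on this situation is of three kinds. First, \citet{Deh} and \citet{KR} bound the error of Laplace and variational approximations under conditions on the derivatives of the log-posterior, and \citet{MM} compare total variation and relative entropy for log-concave measures. These bounds depend on the dimension. Second, \citet{Mil} shows that the Poincar\'e constant of a log-concave measure is stable in total variation, so that Lipschitz functions concentrate exponentially under $\mu$. A recent preprint \citep{OAI} derives a logarithmic Sobolev inequality from sub-Gaussian linear marginals. Such results are dimension-free, but they control sets that lie far from the bulk, whereas a set may have small Gaussian measure merely because it is thin. Third, \citet{CD}, \citet{Yao} and \citet{Hug} assess an approximation through the tails or moments of $\dd\mu/\dd\nu$, which have to be assumed or estimated. Note that even a bound on the forward divergence $\KL(\mu\Vert\nu)$ would only give a bound on $\mu(A)$ of order $1/\log\{1/\nu(A)\}$.

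We prove that whenever $\nu$ severely underestimates the probability of some event, it also severely underestimates that of a half-space. If $\KL(\nu\Vert\mu)$ is bounded, $\mu(A)=e^{-k}$ and $\nu(A)=e^{-L}$ with $L\gg k\ge1$, then there is a half-space $H$ with
\[
\mu(H)\ge e^{-O(k)},\qquad \nu(H)\le e^{-0.99L}.
\]
No smoothness or strong convexity is required, $\nu$ need not solve an optimisation problem, and the constants do not depend on the dimension. It follows that the high moments of $\log(\dd\mu/\dd\nu)$ are governed by those of linear functionals, much as the moments of the Euclidean norm are in the theorem of \citet{Pao}. To our knowledge, the half-space principle, the moment formula and the resulting optimal bound for rare events are new.

Section~\ref{sec:main} states the principle as Theorem~\ref{thm:half} and derives the bounds for events and moments in Theorem~\ref{thm:tail}. Three examples show that the rate is optimal and that both distributional assumptions are needed, and Corollary~\ref{cor:cons} returns to consistency. Section~\ref{sec:drift} describes the proof of Theorem~\ref{thm:half}. Proposition~\ref{prop:deficit} shows that log-concavity forces a certain Brownian drift to be nearly constant in time, and Propositions~\ref{prop:obs} and~\ref{prop:mean} extract a direction from that drift. Section~\ref{sec:IS} treats importance sampling for generalised posteriors.

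\medskip
\noindent\textbf{Notations.} The letters $c,C$ denote positive universal constants, whose values may change between occurrences. A Borel probability measure on a separable Banach space is log-concave if each of its finite-dimensional continuous linear images has a log-concave density on some affine subspace; this agrees with the usual definition \citep{Bor74}. The Bhattacharyya divergence is $D(\mu,\nu)=-2\log\int\sqrt{\dd\mu\,\dd\nu}$. It does not increase under measurable maps, and
\begin{equation}\label{eq:D}
D(\mu,\nu)\le\KL(\nu\Vert\mu),\qquad D(\mu,\nu)\le-2\log\Bigl\{1-\sup_A|\mu(A)-\nu(A)|\Bigr\}.
\end{equation}
We write $\gamma$ for the standard Gaussian measure on $\R^p$, $|\cdot|$ for the Euclidean norm, $\Law(Z)$ for the law of $Z$, $\|Z\|_q=(\E|Z|^q)^{1/q}$, and $I(\cdot\,;\cdot)$ for mutual information.

\section{Rare events in Banach spaces through half-spaces}\label{sec:main}

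Throughout, $\mu$ is a log-concave measure and $\nu$ is a Gaussian measure, other than a point mass, on a separable Banach space $\Theta$. We assume that $D=D(\mu,\nu)$ is finite. By \eqref{eq:D}, this covers variational approximations with finite KL divergence, as well as Gaussian approximations in total variation.

Half-spaces will be produced by the following variant of Gr\"unbaum's inequality. It is close to the comparison between half-space depth and the Cram\'er transform in \citet{BC}.

\begin{lemma}\label{lem:depth}
Let $\mu$ have a log-concave density on $\R^p$, and let $\rho$ be a probability measure with mean $z$. Every closed half-space $H$ containing $z$ satisfies $\mu(H)\ge\frac14\exp\{-2\KL(\rho\Vert\mu)\}$.
\end{lemma}

\begin{proof}
Let $v$ be the inward unit normal of $H$ and put $J(r)=-\log\mu\{x:\langle v,x\rangle\ge r\}$. The function $J$ is convex by Pr\'ekopa's theorem, and $J(\langle v,x\rangle)$ is standard exponential under $\mu$. The inequalities of Jensen and of Donsker and Varadhan give
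\[
-\tfrac12\log\mu(H)\le\tfrac12J(\langle v,z\rangle)\le\int\tfrac12J(\langle v,x\rangle)\,\rho(\dd x)\le\KL(\rho\Vert\mu)+\log2.\qedhere
\]
\end{proof}

\subsection{A half-space principle}

Let $\mathcal A$ be the set of continuous affine functionals on $\Theta$ whose law under $\nu$ is $\mathrm N(0,1)$. When $\nu=\gamma$, these are the maps $x\mapsto\langle v,x\rangle$ with $|v|=1$.

\begin{theorem}\label{thm:half}
There is a universal constant $C$ with the following property. Let $\eps\in(0,1)$, let $A\subseteq\Theta$ be a Borel set, and let $k,L$ be real numbers such that
\[
k\ge1+D+\log\frac1{\mu(A)},\qquad C\eps^{-6}k\le L\le\log\frac1{\nu(A)}.
\]
Then, for some $a\in\mathcal A$, the half-space $H=\{a\ge(1-\eps)\sqrt{2L}\}$ satisfies
\[
\mu(H)\ge\exp(-C\eps^{-4}k),\qquad\nu(H)\le\exp\{-(1-\eps)^2L\}.
\]
\end{theorem}

The bound on $\nu(H)$ is the usual Gaussian tail bound. The bound on $\mu(H)$ is proved in Appendix~\ref{sec:proofs}, using the results of Section~\ref{sec:drift}.

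\subsection{Consequences for events and likelihood ratios}

For $q\ge1$, define
\[
\sigma_q=\sup_{a\in\mathcal A}\|a\|_{L^q(\mu)},\qquad R(q)=q+\sigma_q^2.
\]
These quantities involve only one-dimensional marginals. We use two standard facts about a nondegenerate real log-concave random variable $Z$, not necessarily centred:
\begin{equation}\label{eq:lc}
\|Z\|_{xq}\le Cx\|Z\|_q\quad(x,q\ge1),\qquad\pr(|Z|\le r)\le Cr/\|Z\|_1\quad(r>0).
\end{equation}
The first is a form of Borell's lemma \citep[Sec.~2.4]{BGVV}, and the second is due to \citet{Lat}. The first implies that $R(xq)\le Cx^2R(q)$.

\begin{theorem}\label{thm:tail}
Every Borel set $A$ with $\mu(A)>0$ satisfies
\begin{equation}\label{eq:event}
\log\frac1{\nu(A)}\le C\,R\Bigl(1+D+\log\frac1{\mu(A)}\Bigr).
\end{equation}
Moreover $\sigma_q\le Cqe^D$, so that
\begin{equation}\label{eq:universal}
\mu(A)\le\exp\Bigl\{1+D-c\,e^{-D}\sqrt{\log\{1/\nu(A)\}}\Bigr\}.
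\end{equation}
In particular $\mu\ll\nu$. The log-likelihood ratio $\Lambda=\log(\dd\mu/\dd\nu)$ satisfies
\begin{equation}\label{eq:moments}
c\,(q+\sigma_q^2)\le q+\|\Lambda\|_{L^q(\mu)}\le C\,(q+\sigma_q^2)\qquad\text{for all }q\ge1+D.
\end{equation}
\end{theorem}

\begin{proof}
Put $k=1+D+\log\{1/\mu(A)\}$ and take any real $L\le\log\{1/\nu(A)\}$. Either $L\le Ck$, or Theorem~\ref{thm:half} applies with $\eps=1/2$ and gives $\sigma_k\ge\sqrt{L/2}\,\mu(H)^{1/k}\ge c\sqrt L$. This proves \eqref{eq:event}.

For $a\in\mathcal A$, partition $\Theta$ according to the integer part of $|a|$. By \eqref{eq:lc},
\[
e^{-D/2}\le\sum_{j\ge0}\bigl\{\mu(|a|\le j+1)\,\nu(|a|\ge j)\bigr\}^{1/2}\le C\|a\|_{L^1(\mu)}^{-1/2}.
\]
Hence $\sigma_1\le Ce^D$ and $\sigma_q\le Cqe^D$. Thus $R(k)\le Ck^2e^{2D}$, and \eqref{eq:event} rearranges to \eqref{eq:universal}.

Now let $q\ge1+D$ and $x\ge1$. The set $A=\{\Lambda>y\}$ has $\nu(A)\le e^{-y}$. If $\mu(A)\ge e^{-xq}$, then \eqref{eq:event} gives $y\le CR(2xq)\le Cx^2R(q)$. Therefore, for a universal $C_1$,
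\begin{equation}\label{eq:tail}
\mu\{\Lambda>C_1x^2R(q)\}\le e^{-xq}\qquad(x\ge1).
\end{equation}
Integrating this bound yields
\[
\int\Bigl\{\frac{\Lambda_+}{C_1R(q)}\Bigr\}^q\dd\mu\le1+\int_1^\infty2qx^{2q-1}e^{-xq}\,\dd x\le1+4^q.
\]
Since $\mu(\Lambda<-y)\le e^{-y}$, the negative part of $\Lambda$ has $L^q(\mu)$ norm at most $q$. This gives the upper bound in \eqref{eq:moments}.

For the lower bound, each $a\in\mathcal A$ satisfies $\int e^{a^2/4-\Lambda}\,\dd\mu\le\int e^{a^2/4}\,\dd\nu=\sqrt2$. By Markov's inequality, $(a^2/4-\Lambda)_+$ has $L^q(\mu)$ norm at most $\sqrt2q$. Hence $\sigma_q^2\le\sigma_{2q}^2\le4\|\Lambda\|_{L^q(\mu)}+4\sqrt2q$.
\end{proof}

\begin{remark}
If $\sigma_q\le s\sqrt q$ for all $q$, with $s\ge1$, then \eqref{eq:event} gives the polynomial bound $\mu(A)\le e^{1+D}\nu(A)^{c/s^2}$. By \eqref{eq:moments}, the weight $\dd\mu/\dd\nu$ has a finite $\nu$-moment of some order greater than one if and only if $\sigma_q=O(\sqrt q)$, even when $\Theta$ has infinite dimension.
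\end{remark}

Example~\ref{ex:laplace} shows that neither the square root nor the factor $e^{-D}$ in \eqref{eq:universal} can be improved, even if $D$ is replaced by $\KL(\nu\Vert\mu)$. Example~\ref{ex:mixture} shows that the principle fails without log-concavity of $\mu$. Example~\ref{ex:balls} shows that it fails if $\nu$ is only log-concave.

\begin{example}\label{ex:laplace}
Let $\nu=\mathrm N(0,1)$ and let $\mu$ have density $e^{-|x|/s}/(2s)$, with $s\ge1$. Then $M=\KL(\nu\Vert\mu)\le1+\log s$. For $A=[r,\infty)$ with $r>0$, we have $\nu(A)\le e^{-r^2/2}$, and so
\[
\mu(A)=\tfrac12e^{-r/s}\ge\tfrac12\exp\Bigl\{-e^{1-M}\sqrt{2\log\{1/\nu(A)\}}\Bigr\}.
\]
\end{example}

\begin{example}\label{ex:mixture}
On $\R^p$, let $\nu=\gamma$ and $\mu=\frac12\gamma+\frac12\mathrm N(0,\mathbf I_p/4)$. Then $\KL(\nu\Vert\mu)\le\log2$ and $\sigma_q\le\sqrt q$. However, the centred ball $A$ of radius $\frac34\sqrt p$ has $\mu(A)\to1/2$ and $\nu(A)\to0$ as $p\to\infty$.
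\end{example}

\begin{example}\label{ex:balls}
Let $\nu$ and $\mu$ be uniform on the centred balls of $\R^p$ with radii $\sqrt p$ and $2^{1/p}\sqrt p$. Then $\KL(\nu\Vert\mu)=\log2$, and the shell $A$ between the two spheres has $\mu(A)=1/2$ and $\nu(A)=0$. The one-dimensional marginals of both measures converge to $\mathrm N(0,1)$, so $|\mu(H)-\nu(H)|\to0$ uniformly over half-spaces.
\end{example}

\subsection{Relation to the consistency of posterior sequences}

In the present setting, the implications of \citet{NWGA} can be reversed, with a rate, for any function of the parameter.

\begin{corollary}\label{cor:cons}
Let $\mu_n$ be log-concave and $\nu_n$ Gaussian on separable Banach spaces $\Theta_n$, with $\limsup_n\KL(\nu_n\Vert\mu_n)<M<\infty$. Let $T_n$ be Borel maps from $\Theta_n$ to a metric space $(\mathcal X,d)$, and let $\theta_0\in\mathcal X$. For all large $n$ and all $r,L>0$,
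\[
\nu_n\{d(T_n,\theta_0)>r\}\le e^{-L}\quad\Longrightarrow\quad\mu_n\{d(T_n,\theta_0)>r\}\le\exp\bigl(1+M-ce^{-M}\sqrt L\bigr).
\]
Moreover, $\mu_n\circ T_n^{-1}$ converges weakly to $\delta_{\theta_0}$ if and only if $\nu_n\circ T_n^{-1}$ does.
\end{corollary}

\begin{proof}
The implication follows from \eqref{eq:D} and \eqref{eq:universal}, and gives the `if' part. The `only if' part is Theorem~2 of \citet{NWGA}, applied to the image measures.
\end{proof}

\section{A stochastic-drift approach for finding the half-space}\label{sec:drift}

In view of Lemma~\ref{lem:depth}, we seek a measure that is close to $\mu$ and has a distant mean. Conditioning $\mu$ on an event missed by $\nu$ gives a measure $\beta$ that is close to $\mu$ and far from $\nu$, but its mean may be zero. We shall split $\beta$, at a small cost in information, into components whose means account for nearly all of $\KL(\beta\Vert\nu)$. Appendix~\ref{sec:proofs} contains the proofs for this section and the next.

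\subsection{Setup}

In this section $\Theta=\R^p$, $\nu=\gamma$, and $\mu$ has a Lebesgue density. Let $\beta$ be a probability measure with bounded density $h$ with respect to $\gamma$, and put $K=\KL(\beta\Vert\gamma)$ and $P_th(x)=\int h(x+\sqrt t\,z)\,\gamma(\dd z)$. Given a standard Brownian motion $B$, the F\"ollmer process of $\beta$ solves
\[
Y_t=B_t+\int_0^tu_r\,\dd r,\qquad u_t=\nabla\log P_{1-t}h(Y_t).
\]
We use the following facts \citep{Fol,Leh}.
\begin{itemize}
\item[(F1)] The law of $(Y_t)_{t\le1}$ is Wiener measure weighted by the value of $h$ at the endpoint. Thus $Y_1\sim\beta$, and given $Y_1$ the path is a Brownian bridge. The drift $(u_t)_{t<1}$ is a martingale, with $(1-t)u_t=\E(Y_1\mid Y_t)-Y_t$ and $\E\int_0^1|u_t|^2\,\dd t=2K$.
\item[(F2)] For every progressively measurable drift $(v_t)$, the law of $B_1+\int_0^1v_t\,\dd t$ has KL divergence at most $\frac12\E\int_0^1|v_t|^2\,\dd t$ with respect to $\gamma$.
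\end{itemize}
The drift coefficient is locally Lipschitz on $[0,1)\times\R^p$, so pathwise uniqueness holds and the solution is strong. Several such processes can therefore be driven by the same $B$.

Write $X=B_1$, $V=\int_0^1u_t\,\dd t$ and $Y=Y_1=X+V$. The variation of the drift over time is measured by
\begin{equation}\label{eq:delta}
\delta(\beta)=\E\int_0^1|u_t-V|^2\,\dd t=2K-\E|V|^2.
\end{equation}
\citet{Mik} used this quantity as a lower bound for the deficit in Talagrand's transport inequality.

\subsection{A bound on the variation of the drift}

However far $\beta$ is from $\gamma$, the quantity $\delta(\beta)$ is controlled by its divergence from $\mu$.

\begin{proposition}\label{prop:deficit}
If $\beta$ has a bounded density with respect to $\gamma$, then $\delta(\beta)\le12\{\KL(\beta\Vert\mu)+D+1\}$.
\end{proposition}

The proof averages two drifts driven by one Brownian motion. This device comes from the stochastic proofs of the Pr\'ekopa--Leindler and reverse Brascamp--Lieb inequalities by \citet{Bor00} and \citet{Leh}; here we keep the remainder term.

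\subsection{Recovering the drift from a noisy observation}

When $\delta(\beta)\ll K$, nearly all of $V$ can be recovered from an observation whose information content is of order $\delta(\beta)$. This step does not involve $\mu$.

\begin{proposition}\label{prop:obs}
Let $\eps\in(0,1/2]$ and $\Delta>0$, and suppose that $\delta(\beta)\le\Delta\le\eps^3K$. Put $s=\Delta/(\eps^2K)$ and $\Xi=\sqrt s\,V+G$, where $G\sim\gamma$ is independent of $B$. Then
\[
I\{(X,V);\Xi\}\le\eps^{-2}\Delta,\qquad\E\bigl|\E(V\mid\Xi)\bigr|^2\ge2(1-6\eps)K.
\]
\end{proposition}

Conditioning on a Gaussian observation is the form of stochastic localisation described by \citet{EM}, although here the observed vector is $V$ and not $Y$. Proposition~\ref{prop:obs} is also related to the work of \citet{ELS}, who show that measures with small logarithmic Sobolev deficit are close to Gaussian mixtures. What we need in addition is a bound on the information that is linear in $\Delta$ and free of $K$ and $p$. Selecting one value of $\Xi$ then gives the measure required by Lemma~\ref{lem:depth}.

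\begin{proposition}\label{prop:mean}
Let $\eps\in(0,1/20]$ and $\Delta=12\{\KL(\beta\Vert\mu)+D+1\}$. Suppose that $h\le e^{2K}$ and $K\ge40\eps^{-6}\Delta$. Then there is a probability measure $\rho$ with $\KL(\rho\Vert\mu)\le40\eps^{-4}\Delta$ whose mean has norm at least $(1-8\eps)\sqrt{2K}$.
\end{proposition}

\section{Application to importance sampling in generalised Bayes}\label{sec:IS}

Return to the setting of Section~\ref{sec:main}. The approximation can be corrected by drawing $\theta_1,\dots,\theta_N$ independently from $\nu$ and estimating $\mu(g)=\int g\,\dd\mu$ by
\[
\hat\mu_N(g)=\frac{\sum_{j=1}^Ne^{\Lambda(\theta_j)}g(\theta_j)}{\sum_{j=1}^Ne^{\Lambda(\theta_j)}},
\]
with $0/0=0$. This does not require the normalising constant of $\mu$. Let $N(\alpha)$ be the least $N$ such that $\E|\hat\mu_N(g)-\mu(g)|\le\alpha$ for every Borel $g:\Theta\to[0,1]$. \citet{CD} relate the required sample size to the distribution of $\Lambda$ under $\mu$. Combining their truncation argument with Theorem~\ref{thm:tail} expresses it through one-dimensional marginals.

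\begin{theorem}\label{thm:IS}
There are universal constants $c,C>0$ such that, whenever $q=\log(1/\alpha)\ge C+D$,
\[
c\,(q+\sigma_q^2)\le\log N(\alpha)\le C\,(q+\sigma_q^2).
\]
In particular, $\log N(\alpha)\le Ce^{2D}\log^2(1/\alpha)$.
\end{theorem}

Consider a canonical generalised linear model with responses $y_i$, covariates $w_i\in\R^{p_n}$, convex cumulant function $b$ and temperature $\eta_n>0$. If the prior density $\pi_n$ is log-concave, then so is the generalised posterior
\[
\mu_n(\dd\theta)\propto\exp\Bigl[-\eta_n\sum_{i=1}^n\{b(\theta^\top w_i)-y_i\theta^\top w_i\}\Bigr]\pi_n(\theta)\,\dd\theta,
\]
provided that it is proper. The same holds for other convex losses, such as the hinge and quantile losses. Suppose that $\nu_n$ is Gaussian and $\KL(\nu_n\Vert\mu_n)\le M$, as holds eventually for approximate minimisers over Gaussian families under Assumption (A1) of \citet{NWGA}. Then, for $\alpha\le e^{-C-M}$, accuracy $\alpha$ is reached with $\exp\{Ce^{2M}\log^2(1/\alpha)\}$ draws, whatever the sample size, dimension and design.

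The order $\log^2(1/\alpha)$ is attained within this class. In logistic regression with only an intercept, a flat prior, unit temperature, one success and one failure, the posterior is the standard logistic distribution. Hence $\sigma_q$ is of order $q$ for every nondegenerate Gaussian $\nu$, and the lower bound in Theorem~\ref{thm:IS} applies.

\appendix

\section{Proofs}\label{sec:proofs}

We use the following standard facts. The first follows from the Donsker--Varadhan inequality with a linear test function, and the last from the chain rule. The second and third are the Gaussian logarithmic Sobolev inequality and the entropy decay that it implies \citep[Ch.~5]{BGL}.
\begin{itemize}
\item[(G1)] If $\rho$ has mean $z$, then $|z-y|^2\le2v\,\KL\{\rho\Vert\mathrm N(y,v\mathbf I_p)\}$ for $y\in\R^p$ and $v>0$.
\item[(G2)] If $g=\dd\rho/\dd\gamma$ is smooth and positive, then $\KL(\rho\Vert\gamma)\le\frac12\int|\nabla\log g|^2\,\dd\rho$.
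\item[(G3)] If $G\sim\gamma$ is independent of $Z$ and $0<t<1$, then $\KL\{\Law(\sqrt t\,Z+\sqrt{1-t}\,G)\Vert\gamma\}\le t\,\KL\{\Law(Z)\Vert\gamma\}$.
\item[(G4)] For any probability measure $\lambda$, $\E\,\KL\{\Law(Z\mid Z')\Vert\lambda\}=I(Z;Z')+\KL\{\Law(Z)\Vert\lambda\}$.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:deficit}]
We may assume that $\KL(\beta\Vert\mu)<\infty$. Let $f$ and $\phi$ be the Lebesgue densities of $\mu$ and $\gamma$. Put $\omega=\int\min(f,\phi)$ and let $\beta_0$ have density $\min(f,\phi)/\omega$. By Cauchy--Schwarz, $e^{-D}\le\omega\int\max(f,\phi)\le2\omega$. The density of $\beta_0$ with respect to either $\mu$ or $\gamma$ is at most $1/\omega$, so
\begin{equation}\label{eq:overlap}
\KL(\beta_0\Vert\mu)\le D+1,\qquad\KL(\beta_0\Vert\gamma)\le D+1.
\end{equation}

Write $f=(2\pi)^{-p/2}e^{-\psi}$, where $\psi:\R^p\to(-\infty,\infty]$ is convex and bounded below. Any $\rho$ with $\KL(\rho\Vert\gamma)<\infty$ has a finite second moment and satisfies
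\begin{equation}\label{eq:change}
\KL(\rho\Vert\mu)=\KL(\rho\Vert\gamma)+\int\psi\,\dd\rho-\frac12\int|x|^2\,\rho(\dd x).
\end{equation}
Construct the F\"ollmer process of $\beta_0$ from the same Brownian motion as that of $\beta$, and denote the corresponding objects by $u',V',Y'$. The midpoint $Z=(Y+Y')/2$ is produced by the drift $(u+u')/2$. By \eqref{eq:change}, (F2) and the convexity of $\psi$,
\[
0\le\KL\{\Law(Z)\Vert\mu\}\le\frac12\E\int_0^1\Bigl|\frac{u_t+u_t'}2\Bigr|^2\dd t+\frac{\E\psi(Y)+\E\psi(Y')}2-\frac12\E\Bigl|\frac{Y+Y'}2\Bigr|^2.
\]
Apply the parallelogram identity to both squares, and note that $Y-Y'=V-V'$. By (F1), and by \eqref{eq:change} for $\beta$ and $\beta_0$, the right-hand side equals
\[
\frac{\KL(\beta\Vert\mu)+\KL(\beta_0\Vert\mu)}2-\frac18\E\Bigl(\int_0^1|u_t-u_t'|^2\,\dd t-|V-V'|^2\Bigr).
\]
Since $V-V'$ is the time average of $u-u'$, it follows that
\[
\E\int_0^1|(u_t-V)-(u_t'-V')|^2\,\dd t\le4\{\KL(\beta\Vert\mu)+\KL(\beta_0\Vert\mu)\}.
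\]
Hence $\delta(\beta)\le8\{\KL(\beta\Vert\mu)+\KL(\beta_0\Vert\mu)\}+2\delta(\beta_0)$. By \eqref{eq:delta}, $\delta(\beta_0)\le2\KL(\beta_0\Vert\gamma)$, and \eqref{eq:overlap} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:obs}]
By \eqref{eq:delta}, $\E|V|^2\le2K$. Given $(X,V)$, the law of $\Xi$ is $\mathrm N(\sqrt s\,V,\mathbf I_p)$. Hence (G4) gives
\begin{equation}\label{eq:info}
I\{(X,V);\Xi\}\le\tfrac s2\E|V|^2\le sK=\eps^{-2}\Delta,
\end{equation}
which is the first claim. For the second, put $t=\eps s=\Delta/(\eps K)$, so that $s\le\eps$ and $t\le\eps^2$.

\emph{Step 1: the drift is already large at time $t$.} Let $m(r)=\E|u_r|^2$. The martingale property shows that $m$ is nondecreasing and that $\E\langle u_r,u_{r'}\rangle=m(r)$ for $r\le r'$. Therefore $\E|V|^2=2\int_0^1(1-r)m(r)\,\dd r$ and $\delta(\beta)=\int_0^1(2r-1)m(r)\,\dd r$. Since $\int_0^1m(r)\,\dd r=2K$,
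\[
\delta(\beta)-t\{2K-m(t)\}=\int_0^1(2r-1-t)\{m(r)-m(t)\}\,\dd r.
\]
On $[0,t]$, both factors in the integrand are nonpositive. On $[t,1)$, both are nondecreasing and the first integrates to zero. The integral is thus nonnegative, and
\begin{equation}\label{eq:early}
m(t)\ge2K-\Delta/t=2K(1-\eps/2).
\end{equation}

\emph{Step 2: a noisy copy of $Y$ predicts $V$.} Let $G'\sim\gamma$ be independent of $(B,G)$, and define
\[
U=tY+\sqrt{t(1-t)}\,G',\qquad U_0=tX+\sqrt{t(1-t)}\,G'.
\]
By (F1), $(Y,U)$ has the law of $(Y_1,Y_t)$, so $\|\E(Y\mid U)-U\|_2=(1-t)\sqrt{m(t)}$. Given $(X,V)$, the laws of $U$ and $U_0$ are Gaussian with covariance $t(1-t)\mathbf I_p$ and with means differing by $tV$. By data processing,
\[
\KL\{\Law(X,U)\Vert\Law(X,U_0)\}\le\frac{t\,\E|V|^2}{2(1-t)}\le\frac{tK}{1-t}.
\]
The law of $X$ given $U_0=y$ is $\mathrm N\{y,(1-t)\mathbf I_p\}$. The chain rule and (G1) therefore give $\|\E(X\mid U)-U\|_2^2\le2tK$. As $V=Y-X$, the triangle inequality and \eqref{eq:early} yield
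\begin{equation}\label{eq:predict}
\|\E(V\mid U)\|_2\ge\bigl\{(1-t)\sqrt{1-\eps/2}-\sqrt t\bigr\}\sqrt{2K}\ge(1-2\eps)\sqrt{2K}.
\end{equation}

\emph{Step 3: $\Xi$ predicts $V$ almost as well as $U$ does.} We bound $I(U;\Xi)$ from both sides. Apply (G3) conditionally on $\Xi$ to $U/\sqrt t=\sqrt t\,Y+\sqrt{1-t}\,G'$. With (G4) and \eqref{eq:info}, this gives
\[
I(U;\Xi)\le\E\,\KL\{\Law(U/\sqrt t\mid\Xi)\Vert\gamma\}\le t\{K+I(Y;\Xi)\}\le tK(1+s).
\]
On the other hand, $\E(\Xi\mid U)=\sqrt s\,\E(V\mid U)$, so (G4) and (G1) give
\[
I(U;\Xi)+\KL\{\Law(\Xi)\Vert\gamma\}=\E\,\KL\{\Law(\Xi\mid U)\Vert\gamma\}\ge\tfrac s2\|\E(V\mid U)\|_2^2.
\]
The density of $\Xi$ with respect to $\gamma$ is $\xi\mapsto\E\exp(\sqrt s\langle V,\xi\rangle-s|V|^2/2)$. It is smooth and positive, with logarithmic gradient $\sqrt s\,\E(V\mid\Xi=\xi)$. By (G2),
\[
\KL\{\Law(\Xi)\Vert\gamma\}\le\tfrac s2\|\E(V\mid\Xi)\|_2^2.
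\]
Combining the last three displays with \eqref{eq:predict} and $t/s=\eps$, we obtain
\[
\|\E(V\mid\Xi)\|_2^2\ge2K\{(1-2\eps)^2-\eps(1+s)\}\ge2(1-6\eps)K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
By Proposition~\ref{prop:deficit}, $\delta(\beta)\le\Delta$, so Proposition~\ref{prop:obs} applies. We first bound the fourth moment of $V$. For $t<1$, It\^o's formula gives
\[
\int_0^t\langle u_r,\dd B_r\rangle+\frac12\int_0^t|u_r|^2\,\dd r=\log P_{1-t}h(Y_t)\le2K.
\]
The stochastic integral has second moment at most $2K$. By monotone convergence, and since $K\ge1$,
\[
\|V\|_4^2\le\Bigl\|\int_0^1|u_r|^2\,\dd r\Bigr\|_2\le4K+2\sqrt{2K}\le7K.
\]
Thus $S=|\E(V\mid\Xi)|^2/(2K)$ satisfies $\E S\ge1-6\eps$ and $\E S^2\le13$. Cauchy--Schwarz gives $\E S\le1-7\eps+\{13\pr(S>1-7\eps)\}^{1/2}$, so that
\[
\pr(S>1-7\eps)\ge\eps^2/13.
\]

Next, let $\kappa=\KL\{\Law(Y\mid\Xi)\Vert\mu\}+\KL\{\Law(X\mid\Xi)\Vert\gamma\}$. By (G4) and \eqref{eq:info},
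\[
\E\kappa=\KL(\beta\Vert\mu)+I(Y;\Xi)+I(X;\Xi)\le3\eps^{-2}\Delta.
\]
Hence $\pr(\kappa>40\eps^{-4}\Delta)\le3\eps^2/40<\eps^2/13$. With positive probability, therefore, both $S>1-7\eps$ and $\kappa\le40\eps^{-4}\Delta\le\eps^2K$. Fix such a value $\xi$ of $\Xi$ and let $\rho=\Law(Y\mid\Xi=\xi)$. Then $\KL(\rho\Vert\mu)\le40\eps^{-4}\Delta$, and (G1) gives $|\E(X\mid\Xi=\xi)|\le\eps\sqrt{2K}$. Consequently
\[
|\E(Y\mid\Xi=\xi)|\ge(\sqrt{1-7\eps}-\eps)\sqrt{2K}\ge(1-8\eps)\sqrt{2K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
\emph{Step 1: the Euclidean case.} In the setting of Section~\ref{sec:drift}, let $\eps\le1/20$, let $k\ge1+D+\log\{1/\mu(A)\}$, and let $1500\eps^{-6}k\le L\le\log\{1/\gamma(A)\}$. We show that, for some unit vector $v$,
\begin{equation}\label{eq:euclid}
\mu\{x:\langle v,x\rangle\ge(1-10\eps)\sqrt{2L}\}\ge\exp(-4500\eps^{-4}k).
\end{equation}

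Here $\mu\ll\gamma$, so $\Lambda=\log(\dd\mu/\dd\gamma)$ is finite $\mu$-almost everywhere. Put $y=L-k$, and note that $y\ge1440\eps^{-6}k$ and $y\ge(1-\eps)L$. Since
\[
\mu(A\cap\{\Lambda\le y\})\le e^y\gamma(A)\le e^{-k}\le\mu(A)/e,
\]
we have $\mu(\Lambda>y)>\mu(A)/2$. Hence there is an integer $j\ge0$ for which $A_j=\{2^jy<\Lambda\le2^{j+1}y\}$ satisfies $\mu(A_j)\ge2^{-j-2}\mu(A)$.

Let $\beta=\mu(\cdot\mid A_j)$ and $k_j=\KL(\beta\Vert\mu)=\log\{1/\mu(A_j)\}$. The density $h=\dd\beta/\dd\gamma$ equals $e^{\Lambda+k_j}$ on $A_j$ and vanishes elsewhere. Thus $K\ge2^jy+k_j$ and $h\le e^{2K}$. Furthermore,
\[
\Delta=12(k_j+D+1)\le12(k+j+2)\le36(j+1)k,\qquad K\ge(j+1)y\ge40\eps^{-6}\Delta.
\]
Proposition~\ref{prop:mean} provides $\rho$ with $\KL(\rho\Vert\mu)\le1440\eps^{-4}(j+1)k$ and with a mean of norm at least $2^{j/2}(1-8\eps)\sqrt{2y}$.

To remove the dependence on $j$, let $\tilde\rho=2^{-j/2}\rho+(1-2^{-j/2})\beta_0$, with $\beta_0$ as in \eqref{eq:overlap}. Since the KL divergence is convex and $(j+1)2^{-j/2}\le3/2$,
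\[
\KL(\tilde\rho\Vert\mu)\le2160\eps^{-4}k+k\le2200\eps^{-4}k.
\]
By (G1) and \eqref{eq:overlap}, the mean of $\beta_0$ has norm at most $\sqrt{2k}\le\eps\sqrt{2y}$. The mean $z$ of $\tilde\rho$ therefore satisfies
\[
|z|\ge(1-9\eps)\sqrt{2y}\ge(1-10\eps)\sqrt{2L}.
\]
Lemma~\ref{lem:depth} now gives \eqref{eq:euclid} with $v=z/|z|$.

\emph{Step 2: the general case.} Cylinder sets form an algebra that generates the Borel $\sigma$-field of $\Theta$. Approximating $A$ in $(\mu+\nu)$-measure, we find a continuous linear map $\Pi$ into a Euclidean space and a Borel set $A'$ such that $\mu'=\mu\circ\Pi^{-1}$ and $\nu'=\nu\circ\Pi^{-1}$ satisfy
\[
\mu'(A')\ge\mu(A)/e,\qquad\nu'(A')\le e^{1-L},\qquad D(\mu',\nu')\le D.
\]
Each of $\mu'$ and $\nu'$ has a density on an affine subspace. These subspaces coincide, since otherwise the measures would be mutually singular. The common subspace is not a point, because $\mu'(A')>0$ and $\nu'(A')<1$. After an affine change of coordinates on it, $\nu'=\gamma$ and $\mu'$ has a log-concave Lebesgue density.

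If the constant in the theorem is large enough, Step~1 applies with $(\eps/20,k+1,L-1)$ in place of $(\eps,k,L)$, and $(1-\eps/2)\sqrt{2(L-1)}\ge(1-\eps)\sqrt{2L}$. The functional $\langle v,\cdot\rangle$ in \eqref{eq:euclid} pulls back to the required element of $\mathcal A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:IS}]
For the upper bound, let $y=4C_1R(q)$. By \eqref{eq:tail} with $x=2$, we have $\mu(\Lambda>y)\le\alpha^2\le\alpha/8$. Put $S_N(g)=N^{-1}\sum_je^{\Lambda(\theta_j)}g(\theta_j)$, and split each summand according to whether $\Lambda(\theta_j)\le y$. The first part has second moment at most $e^y$, and the second has mean at most $\mu(\Lambda>y)$. Hence
\[
\E|S_N(g)-\mu(g)|\le(e^y/N)^{1/2}+\alpha/4.
\]
Since $0\le\hat\mu_N(g)\le1$, we also have $|\hat\mu_N(g)-S_N(g)|\le|S_N(1)-1|$. The expected error of $\hat\mu_N(g)$ is thus at most $2(e^y/N)^{1/2}+\alpha/2$, which is at most $\alpha$ when $N\ge16e^{y+2q}$. This gives $\log N(\alpha)\le CR(q)$.

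For the lower bound, the estimate of $\mu(A)$ is zero if no draw falls in $A$, so its expected error is at least $\mu(A)\{1-N\nu(A)\}$. Therefore
\begin{equation}\label{eq:lower}
N(\alpha)\ge\frac1{2\nu(A)}\qquad\text{whenever }\mu(A)\ge2\alpha.
\end{equation}
As $\mu\ll\nu$, the measure $\mu$ has no atoms, and $\Theta$ splits into $\lfloor1/(2\alpha)\rfloor$ sets of $\mu$-measure at least $2\alpha$. Applying \eqref{eq:lower} to the one of least $\nu$-measure gives $\log N(\alpha)\ge q-\log8$.

Next, by the Paley--Zygmund inequality and \eqref{eq:lc}, there is a universal $C_2\ge1$ such that, for all $a\in\mathcal A$ and $r\ge1$,
\[
\mu\bigl\{|a|\ge\tfrac12\|a\|_{L^r(\mu)}\bigr\}\ge(1-2^{-r})^2\Bigl(\frac{\|a\|_{L^r(\mu)}}{\|a\|_{L^{2r}(\mu)}}\Bigr)^{2r}\ge e^{-C_2r}.
\]
Take $r=q/(2C_2)$. If $q$ exceeds a universal constant, then $r\ge1$ and this event has $\mu$-measure at least $\sqrt\alpha\ge2\alpha$. Its $\nu$-measure is at most $\exp(-\|a\|_{L^r(\mu)}^2/8)$. Taking the supremum over $a$ in \eqref{eq:lower} and using \eqref{eq:lc} gives $\log N(\alpha)\ge c\sigma_q^2-\log2$. The average of the two lower bounds is at least $cR(q)$. The last assertion of the theorem follows from $\sigma_q\le Cqe^D$.
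\end{proof}

\end{document}
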